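\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sm}{\mathrm{softmax}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Multinomial Regression with Bounded Logits at an Accelerated Rate\\ Independent of the Number of Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extrapolated quadratic majorization fits a multinomial regression with $q$ classes at a cost per iteration that is linear in $q$. We show that its iteration count can grow like $\sqrt q$, for every fixed majorant chosen without reference to the labels. We then remove this growth. For arbitrary features and labels, our method minimizes the average loss over coefficients whose logits are bounded by $B\ge1$, to accuracy $\epsilon$, in
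\[
O\Big(B\log(2B/\epsilon)+B\sqrt{\min\{1,F^*\}/\epsilon}\Big)
\]
iterations, where $F^*$ is the optimal value. Each iteration solves one box-constrained weighted least squares problem per class. The count does not depend on the number of classes, samples or features, or on the conditioning of the design. For kernel multinomial regression with a normalized kernel, the same bound holds when $B$ bounds the RKHS norm of each class score. The steps then have a closed form and recycle one Cholesky decomposition. The second term of the bound is optimal for methods that act locally on classes, in the model that allows choice sets. The proof rests on an accelerated inequality for sums of log-sum-exp functions in which the initial distance is weighted by the fitted probabilities at the last iterate.
\end{abstract}

\noindent\textbf{Keywords:} Multinomial Regression, Quadratic Surrogates, Acceleration, Area Convexity, Kernel Methods

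\section{Introduction}
We study the minimization of the multinomial loss
\begin{equation}\label{eq:loss}
f(X)=\frac1n\sum_{i=1}^n\Big[\log\sum_{j=1}^q e^{a_i^\top x_j}-a_i^\top x_{b_i}\Big],
\end{equation}
possibly with a penalty. Here $a_i\in\Real^m$ is the $i$-th row of the design $A$, $b_i$ is its label, and $x_1,\dots,x_q$ are the columns of $X$, with $q\ge2$. The numbers $a_i^\top x_j$ are the logits.

A Newton step for \eqref{eq:loss} solves a linear system of order $mq$. \citet{heng2025qmme} avoid this with Quadratic Majorization Minimization with Extrapolation (QMME),
\begin{equation}\label{eq:qmme}
Y^k=X^k+\beta_k(X^k-X^{k-1}),\qquad X^{k+1}=Y^k-H^{-1}\nabla f(Y^k),
\end{equation}
where $H$ is a fixed upper bound on the Hessian. They use a damped version of the bound $H=\frac12(I-\frac1q11^\top)\otimes\frac1nA^\top A$ of \citet{bohning1992}. Each step then becomes a Sylvester equation with recycled decompositions. They observe running times that are nearly linear in $q$ for up to ten classes.

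Whether this scaling persists depends on the number of iterations. With Nesterov's coefficients, the error of \eqref{eq:qmme} is $O(\|X^*\|_H^2/k^2)$. If the optimal logits are bounded by $B$, then $\|X^*\|_H^2$ can be of order $qB^2$, and the guarantee is $B\sqrt{q/\epsilon}$ iterations. The factor $q$ arises because a fixed majorant must allow every class to be probable at every sample, although the probabilities at each sample sum to one.

The factor disappears if one gives up acceleration. The loss is smooth in the sup norm of the logits, so the Frank--Wolfe method needs $O(B^2/\epsilon)$ iterations, each of which separates over classes. Sup-norm smoothness alone cannot deliver more: black-box methods then have worst-case error $\Omega(1/(k\log k))$ in high dimension \citep{guzman2015}. We show that multinomial regression nevertheless admits acceleration, separation over classes, and independence of $q$ at the same time.

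\subsection{Contributions}
Our method replaces the fixed majorant by a quadratic whose weights follow the current probabilities. A changing metric normally ruins an accelerated analysis. We cancel its first-order effect by subtracting a small quadratic correction from the logits before applying the softmax. This gives the following results.
\begin{itemize}
\item For sums of log-sum-exp functions on a bounded domain, we prove an $O(1/k^2)$ bound whose norm is determined by the probabilities at the last iterate (Theorem~\ref{thm:main}).
\item For multinomial regression with bounded logits and any nonnegative convex penalty that separates over classes and vanishes at zero, we obtain the iteration count in the abstract (Theorem~\ref{thm:multi}). Without a penalty, an iteration takes $\widetilde O(q(nm+m^{2.5}))$ randomized time (Corollary~\ref{cor:time}).
\item For kernel multinomial regression with bounded RKHS norms, an iteration has the same order of cost as one of QMME. With a ridge penalty, convergence is linear at a rate governed by the largest mean absolute residual of a single class (Theorem~\ref{thm:kernel}).
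\item QMME with any label-independent majorant can need $\sqrt q/6$ iterations to reach constant accuracy (Theorem~\ref{thm:qmmelower}). When choice sets are allowed, no class-local method improves on our square-root term (Theorem~\ref{thm:local}).
\end{itemize}
Table~\ref{tab:compare} compares the guarantees. The paper is theoretical. We have not optimized the constants and report no experiments.

\begin{table}[t]
\centering\small
\caption{Iterations for accuracy $\epsilon$ on an arbitrary design when the optimal logits are bounded by $B\ge1$, up to constant factors. LP and QP denote linear and quadratic programs.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Method & Work beyond one gradient & Iterations\\
\midrule
Accelerated B\"ohning majorization & recycled linear solve & $B\sqrt{q/\epsilon}$\\
Frank--Wolfe & $q$ LPs in $m$ variables & $B^2/\epsilon$\\
Box-constrained Newton & one QP in $mq$ variables & $B\log(2B/\epsilon)$\\
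This paper & $q$ QPs in $m$ variables & $B\log(2B/\epsilon)+B\sqrt{\min\{1,F^*\}/\epsilon}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}
\paragraph{Surrogates for Multinomial Regression}
Fixed quadratic bounds go back to \citet{bohning1992} and underlie the algorithms of \citet{krishnapuram2005} and \citet{heng2025qmme}. \citet{larsson2026} document slow gradient-type intercept updates on rare classes. Updates that separate over classes or features include iterative scaling \citep{darroch1972}, the parallel updates of \citet{collins2002}, the partial Newton steps of \citet{friedman2010}, and the Poisson decomposition of \citet{taddy2015}. We follow \citet{collins2002} in measuring logits relative to the observed label. We know of no earlier accelerated guarantee for such updates that is independent of $q$.

\paragraph{Acceleration in the Sup Norm}
The closest idea is the area convexity of \citet{sherman2017}. He couples an entropy with a quadratic weighted by the dual probabilities, and obtains an $O(1/k)$ rate for bilinear games between a box and a simplex. Our regularizer is a block version of his. \citet{cohen2021} and \citet{jambulapati2023} simplify his analysis and his inner iterations, and \citet{jambulapati2022} obtain linear rates for suitably regularized games. We also use the interpretation of acceleration as a game with extrapolated gradients \citep{wang2018,lan2018}. Our contribution is to combine the two in an explicit $O(1/k^2)$ scheme that needs no strong convexity in the coefficients. Accelerated Euclidean bounds that improve when the loss is small appear in \citet{woodworth2021}; see also \citet{lobanov2026}.

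\paragraph{Newton and Stochastic Methods}
The stability of the softmax Hessian gives Newton-type methods a logarithmic dependence on $1/\epsilon$ \citep{cohen2017,marteau2019,carmon2020}. Their steps couple all classes. For an unsketched kernel, \citet{williams1998} reduce the cost of a Newton step to $O(qn^3)$. Accelerated variance reduction \citep{allenzhu2017}, applied after whitening, takes $\widetilde O(1+B\sqrt{mq/(n\epsilon)})$ passes through the data. This is preferable in sequential time when $n\gg mq$. Corollary~\ref{cor:time} improves on it when $m^{3/2}\le n\ll mq$.

\subsection{Notation and Organization}
For $M\succeq0$ we write $\|x\|_M^2=x^\top Mx$. Let $\nu_1,\dots,\nu_n$ be positive weights summing to one, and let $J_1,\dots,J_n$ be nonempty finite sets. An \emph{array} has entries indexed by pairs $(i,j)$ with $j\in J_i$. Scalar functions act on arrays entrywise, and
\[
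\ip{P}{\theta}=\sum_i\nu_i\sum_{j\in J_i}P_{ij}\theta_{ij}.
\]
Let $\cP$ be the set of nonnegative arrays whose rows sum to one. The softmax acts on each row. For $P,Q\in\cP$ define
\begin{gather*}
\Lambda(\theta)=\sum_i\nu_i\log\sum_{j\in J_i}e^{\theta_{ij}},\qquad \Omega(P)=\ip{P}{\log P},\qquad \KL(P\|Q)=\ip{P}{\log(P/Q)},\\
h(P,Q)=\ip{\sqrt P-\sqrt Q}{\sqrt P-\sqrt Q}^{1/2}.
\end{gather*}
The Hellinger distance $h$ is a metric.

Section~\ref{sec:alg} analyzes the algorithm, Section~\ref{sec:app} applies it to multinomial regression, and Section~\ref{sec:lower} proves the lower bounds. The appendix treats the subproblems.

\section{Algorithm and Convergence Analysis}\label{sec:alg}
We consider the objective $F(x)=\Lambda(\eta(x))+g(x)$ on a Euclidean space, under the following assumption.

\begin{assumption}\label{as:main}
Each $\eta_{ij}$ is affine, and $g$ is proper, closed and convex with bounded domain. There are positive semidefinite quadratic forms $\rho_{ij}^2$ and a number $D\ge1$ such that
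\[
|\eta_{ij}(x)-\eta_{ij}(x')|\le\rho_{ij}(x-x')\le D\qquad\text{for all }x,x'\in\dom g.
\]
\end{assumption}

Then $F$ has a minimizer $x^*$, with value $F^*$. Put
\[
p(x)=\sm(\eta(x)),\qquad P^*=p(x^*),\qquad \|x\|_P^2=\ip{P}{\rho(x)^2}.
\]
Algorithm~\ref{alg:main} uses the weights
\begin{equation}\label{eq:weights}
W_t=\frac{(t+90D)^2}{64},\qquad w_t=W_t-W_{t-1}.
\end{equation}

\begin{algorithm}[htbp]
\caption{Reweighted Quadratic Minimization with Extrapolation}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $x^0\in\dom g$, number of iterations $T$, tolerances $\delta_1,\dots,\delta_T\ge0$.
\STATE $P^0=p(x^0)$.
\FOR{$t=0,\dots,T-1$}
\STATE Find $z^{t+1}\in\dom g$ that minimizes, to within $\delta_{t+1}$,
\[
\phi_t(x)=\Big\langle\sum_{s=1}^t w_sP^s+w_{t+1}P^t,\ \eta(x)\Big\rangle+(W_{t+1}-W_0)g(x)+\|x-x^0\|_{P^t}^2 .
\]
\STATE $x^{t+1}=(W_tx^t+w_{t+1}z^{t+1})/W_{t+1}$.
\STATE $P^{t+1}=\sm\big(\eta(x^{t+1})-\rho(z^{t+1}-x^0)^2/W_{t+1}\big)$.
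\ENDFOR
\end{algorithmic}
\end{algorithm}

In line 3, the term $w_{t+1}P^t$ predicts the next probabilities. The quadratic is not a global majorant, and its weights may rise or fall. The correction in line 5 compensates for these changes.

\begin{lemma}\label{lem:basic}
Let $P,Q\in\cP$ and $h=h(P,Q)$.\\
(i) For every array $\theta$, $\ \ip P\theta-\Omega(P)=\Lambda(\theta)-\KL(P\|\sm(\theta))$.\\
(ii) $h^2\le\KL(P\|Q)$.\\
(iii) For every array $r$ with $0\le r\le D$,
\[
\ip{|P-Q|}{r}\le h\big(2\ip Q{r^2}^{1/2}+Dh\big),\qquad \ip P{r^2}^{1/2}\le\ip Q{r^2}^{1/2}+Dh .
\]
\end{lemma}
\begin{proof}
Part (i) follows by substituting the definition of the softmax. For (ii), apply $-\log u\ge1-u$ with $u=\sqrt{Q_{ij}/P_{ij}}$ to get $\KL(P\|Q)\ge2-2\ip{\sqrt P}{\sqrt Q}=h^2$. For (iii), apply the Cauchy--Schwarz inequality to
\[
|P-Q|\le2\sqrt Q\,|\sqrt P-\sqrt Q|+(\sqrt P-\sqrt Q)^2,
\]
and the triangle inequality to $\sqrt P\,r\le\sqrt Q\,r+D|\sqrt P-\sqrt Q|$.
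\end{proof}

Define $\cL(x,P)=\ip P{\eta(x)}-\Omega(P)+g(x)$, which is convex in $x$. Lemma~\ref{lem:basic}(i) gives
\begin{equation}\label{eq:gap}
F(x)=\cL(x,P)+\KL(P\|p(x)).
\end{equation}
Write $R(x)=\rho(x-x^0)^2$. Our potential function is
\[
\Phi_t(x,P)=W_0\cL(x^0,P)+\sum_{s=1}^tw_s\big[\cL(z^s,P)-\cL(x,P^s)\big]-\ip P{R(x)} .
\]

\begin{lemma}\label{lem:invariant}
For all $0\le t\le T$, $x\in\dom g$ and $P\in\cP$,
\begin{equation}\label{eq:invariant}
\Phi_t(x,P)\le W_0F(x^0)+2\sum_{s=1}^t\delta_s-(W_t-20D^2)\,h(P,P^t)^2 .
\end{equation}
\end{lemma}
\begin{proof}
For $t=0$ this follows from \eqref{eq:gap}, Lemma~\ref{lem:basic}(ii) and $R\ge0$. Assume it holds at $t$, and abbreviate $z=z^{t+1}$, $P^+=P^{t+1}$ and $w=w_{t+1}$.

We first expand $\Phi_{t+1}$ around $(z,P^+)$. Since $\eta$ is affine, up to terms free of $P$,
\[
\Phi_{t+1}(z,P)=\ip P{W_{t+1}\eta(x^{t+1})-R(z)}-W_{t+1}\Omega(P).
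\]
Line 5 and Lemma~\ref{lem:basic}(i) therefore give
\[
\Phi_{t+1}(z,P)-\Phi_{t+1}(z,P^+)=-W_{t+1}\KL(P\|P^+).
\]
Up to terms free of $x$,
\[
\Phi_{t+1}(x,P^+)=-\phi_t(x)-\ip{P^+-P^t}{R(x)+w\eta(x)}.
\]
The only term of $\Phi_{t+1}$ that involves both $x$ and $P$ is $-\ip P{R(x)}$. Also $\Phi_{t+1}(z,P^+)=\Phi_t(z,P^+)$, because the new summand vanishes at $(z,P^+)$. Together these facts give the identity
\begin{align}
\Phi_{t+1}(x,P)={}&\Phi_t(z,P^+)-W_{t+1}\KL(P\|P^+)-[\phi_t(x)-\phi_t(z)]\nonumber\\
&-\ip{P-P^t}{R(x)-R(z)}-w\ip{P^+-P^t}{\eta(x)-\eta(z)}.\label{eq:identity}
\end{align}
Both terms on the second line are products of two increments. This is the purpose of the correction in line 5.

Set $N=\|x-z\|_{P^t}$, $\alpha=h(P^+,P^t)$ and $\beta=h(P,P^+)$. The function $\phi_t$ is a convex function plus $\|\cdot-x^0\|_{P^t}^2$, so
\[
\phi_t(z)-\delta_{t+1}\le\phi_t\Big(\frac{x+z}2\Big)\le\frac{\phi_t(x)+\phi_t(z)}2-\frac{N^2}4 .
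\]
Hence $\phi_t(x)-\phi_t(z)\ge N^2/2-2\delta_{t+1}$.

Assumption~\ref{as:main} gives $|R(x)-R(z)|\le2D\rho(x-z)$ and $|\eta(x)-\eta(z)|\le\rho(x-z)$. Apply Lemma~\ref{lem:basic}(iii) with $Q=P^t$ and $r=\rho(x-z)$, and use $h(P,P^t)\le\alpha+\beta$. The second line of \eqref{eq:identity} is then at most
\[
2D(\alpha+\beta)\big(2N+D(\alpha+\beta)\big)+w\alpha(2N+D\alpha).
\]
Use the induction hypothesis at $(z,P^+)$ and Lemma~\ref{lem:basic}(ii). With $E=W_0F(x^0)+2\sum_{s\le t+1}\delta_s$, we obtain
\begin{align*}
\Phi_{t+1}(x,P)-E\le{}&-(W_t-20D^2)\alpha^2-W_{t+1}\beta^2-\tfrac12N^2+2N\big[(w+2D)\alpha+2D\beta\big]\\
&+2D^2(\alpha+\beta)^2+wD\alpha^2\\
\le{}&-(W_t-4w^2-17wD-40D^2)\alpha^2-(W_{t+1}-20D^2)\beta^2 .
\end{align*}
The last step uses $2Nc-N^2/2\le2c^2$ and $(c+c')^2\le2c^2+2c'^2$.

Finally let $\tau=t+90D\ge90$. Then $w=(2\tau+1)/64\le\tau/31$ and $D\le\tau/90$, so
\[
4w^2+17wD+40D^2\le\Big(\frac4{961}+\frac{17}{2790}+\frac{40}{8100}\Big)\tau^2<\frac{\tau^2}{64}=W_t .
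\]
The term in $\alpha^2$ is thus nonpositive, which proves \eqref{eq:invariant} at $t+1$.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:main}, Algorithm~\ref{alg:main} satisfies, for every $u\in\dom g$,
\begin{equation}\label{eq:main}
W_T\big[F(x^T)-F(u)\big]\le W_0\big[F(x^0)-F(u)\big]+\|u-x^0\|_{p(x^T)}^2+2\sum_{t=1}^T\delta_t .
\end{equation}
In particular, with exact steps,
\[
F(x^T)-F^*\le\frac{D^2\big(8100\,[F(x^0)-F^*]+64\big)}{(T+90D)^2}.
\]
\end{theorem}
\begin{proof}
Let $\widehat P=p(x^T)$. By convexity and \eqref{eq:gap},
\[
W_0\cL(x^0,\widehat P)+\sum_{s=1}^Tw_s\cL(z^s,\widehat P)\ge W_T\cL(x^T,\widehat P)=W_TF(x^T).
\]
Also $\cL(u,P^s)\le F(u)$ for every $s$. Therefore
\[
\Phi_T(u,\widehat P)\ge W_TF(x^T)-(W_T-W_0)F(u)-\|u-x^0\|_{\widehat P}^2 .
\]
Since $W_T\ge20D^2$, Lemma~\ref{lem:invariant} gives \eqref{eq:main}. The second claim follows from $\|u-x^0\|_{\widehat P}\le D$.
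\end{proof}

The norm in \eqref{eq:main} can be replaced by the norm at the optimum. This leads to a restart rule.

\begin{corollary}\label{cor:restart}
Let $\Delta>0$. Suppose that $F(x^0)-F^*\le\Delta$, $\|x^0-x^*\|_{P^*}\le V$ and $\sum_t\delta_t\le\Delta$. If $T\ge\max\{90D,\,24V/\sqrt\Delta\}$, then $F(x^T)-F^*\le\Delta/2$.
\end{corollary}
\begin{proof}
At $x^*$, the functions $\Lambda(\eta(\cdot))$ and $\ip{P^*}{\eta(\cdot)}$ have the same gradient. Hence $x^*$ minimizes $\cL(\cdot,P^*)$, with value $F^*$. By \eqref{eq:gap} and Lemma~\ref{lem:basic}(ii),
\[
h(P^*,p(x^T))^2\le F(x^T)-F^*=:\Delta_T.
\]
Lemma~\ref{lem:basic}(iii) now gives $\|x^*-x^0\|_{p(x^T)}^2\le2V^2+2D^2\Delta_T$. Substituting into \eqref{eq:main} yields
\[
(W_T-2D^2)\Delta_T\le W_0\Delta+2V^2+2\Delta .
\]
The choice of $T$ ensures that $W_0\le W_T/4$, $\ 2\le2D^2\le W_T/250$, and $2V^2\le\frac29W_T\Delta$. Thus $0.996\,\Delta_T\le0.477\,\Delta$.
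\end{proof}

\begin{remark}
Theorem~\ref{thm:main} also covers general log-linear models. Suppose that $\eta_{ij}(x)=c_{ij}+a_{ij}^\top x$ with $\|a_{ij}\|_1\le1$, and that $g$ is linear on the box $\|x\|_\infty\le B$ and infinite outside, with $B\ge1$. Take $\rho_{ij}(x)^2=\sum_l|a_{ijl}|x_l^2$ and $D=2B$. Line 3 then separates over coordinates, and the rate is $O(1/T^2)$ with no explicit dependence on dimension. The box-constrained semi-dual of entropic optimal transport has this form.
\end{remark}

\section{Application to Multinomial Regression}\label{sec:app}
Choose matrices $M_i\succeq a_ia_i^\top$ with $\sum_iM_i\succ0$, and a number $B\ge1$. Let $r_j\ge0$ be closed convex penalties with $r_j(0)=0$. We solve
\begin{equation}\label{eq:problem}
\min_X\ F(X)=f(X)+\sum_{j=1}^qr_j(x_j)\quad\text{subject to}\quad\|x_j\|_{M_i}\le B\ \text{ for all }i,j .
\end{equation}
If some unconstrained minimizer is feasible, the constraint does not change the optimal value. The choice $M_i=a_ia_i^\top$ bounds only the logits. A common matrix $M_i=M$ gives cheaper steps.

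To apply Section~\ref{sec:alg}, let $\nu_i=1/n$ and $J_i=\{1,\dots,q\}$, and let $g$ collect the penalty and the constraint. Set
\[
\eta_{ij}(X)=a_i^\top(x_j-x_{b_i}),\qquad
\rho_{ij}(X)^2=\begin{cases}2\|x_j\|_{M_i}^2+2\|x_{b_i}\|_{M_i}^2,&j\ne b_i,\\0,&j=b_i.\end{cases}
\]
Then $f=\Lambda\circ\eta$, and Assumption~\ref{as:main} holds with $D=4B$. Let $Y_{ij}$ be the indicator of $b_i=j$. For $P\in\cP$,
\begin{equation}\label{eq:separate}
\ip P{\eta(X)}=\frac1n\sum_{i,j}(P_{ij}-Y_{ij})\,a_i^\top x_j,\qquad
\|X\|_P^2=\frac2n\sum_{i,j}|P_{ij}-Y_{ij}|\,\|x_j\|_{M_i}^2 .
\end{equation}
Line 3 of Algorithm~\ref{alg:main} therefore splits into $q$ independent problems. Class $j$ solves
\begin{equation}\label{eq:sub}
\min_{x:\ \max_i\|x\|_{M_i}\le B}\ v_j^\top x+(W_{t+1}-W_0)r_j(x)+\frac2n\sum_{i=1}^n|P^t_{ij}-Y_{ij}|\,\|x-x_j^0\|_{M_i}^2 ,
\end{equation}
where $v_j$ is the $j$-th column of $\frac1nA^\top\big[\sum_{s=1}^tw_s(P^s-Y)+w_{t+1}(P^t-Y)\big]$. The curvature weights are simply the absolute residuals.

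We run the algorithm in stages $l=0,1,\dots$, starting from $X^{(0)}=0$. Stage $l$ starts at $X^{(l)}$, returns $X^{(l+1)}$, and uses
\[
\Delta_l=\frac{2B}{2^l},\qquad T_l=\Big\lceil\max\Big\{360B,\ 96B\sqrt{\min\{1,F(X^{(l)})\}/\Delta_l}\Big\}\Big\rceil,\qquad\delta_t\le\frac{\Delta_l}{T_l}.
\]

\begin{theorem}\label{thm:multi}
For any data and any $\epsilon\in(0,1]$, this scheme finds a feasible $X$ for \eqref{eq:problem} with $F(X)-F^*\le\epsilon$ in
\begin{equation}\label{eq:count}
O\Big(B\log(2B/\epsilon)+B\sqrt{\min\{1,F^*\}/\epsilon}\Big)
\end{equation}
iterations. The implied constant is absolute.
\end{theorem}
\begin{proof}
We show by induction that $F(X^{(l)})-F^*\le\Delta_l$. On the feasible set $\eta_{ij}\ge-2B$, so $F^*\ge F(0)-2B$. This is the case $l=0$.

Since $\rho_{ib_i}=0$, every feasible $X$ satisfies $\|X-X^*\|_{P^*}^2\le16B^2e^*$, where $e^*=\frac1n\sum_i(1-P^*_{ib_i})$. The inequality $1-u\le-\log u$ gives
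\[
e^*\le\min\{1,f(X^*)\}\le\min\{1,F(X^{(l)})\}.
\]
Corollary~\ref{cor:restart} applies with $V=4B\sqrt{e^*}$ and completes the induction.

Since $F(X^{(l)})\le F^*+\Delta_l$, we have $T_l=O\big(B+B\sqrt{\min\{1,F^*\}/\Delta_l}\big)$. Summing over the $\lceil\log_2(2B/\epsilon)\rceil$ stages with $\Delta_l>\epsilon$ gives \eqref{eq:count}.
\end{proof}

\begin{remark}\label{rem:choice}
The proof is unchanged if the samples have weights $\nu_i$ and sample $i$ chooses only among a set $J_i$ of classes containing $b_i$. If no bound on an unconstrained minimizer is known, one can try $B=1,2,4,\dots$ and keep the best iterate. The work until $B$ is large enough is a geometric sum, which gives \eqref{eq:count} with $\min\{1,F^*\}$ replaced by $1$.
\end{remark}

\subsection{Arbitrary Designs}
Assume that $A$ has full column rank, and take $M_i=a_ia_i^\top$ and $r_j=0$. Then \eqref{eq:sub} is a weighted least squares problem with a linear term, under the constraint $\|Ax\|_\infty\le B$. The scheme is invariant under invertible linear transformations of the features. Below, $\widetilde O$ hides polylogarithmic factors in $n,q,B$ and $1/\epsilon$.

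\begin{corollary}\label{cor:time}
A randomized algorithm minimizes \eqref{eq:loss} over $\max_{i,j}|a_i^\top x_j|\le B$ to accuracy $\epsilon$, with high probability, in
\[
O(nm^2)+\widetilde O\Big(q\,(nm+m^{2.5})\,B\big(1+\sqrt{\min\{1,F^*\}/\epsilon}\big)\Big)
\]
arithmetic operations.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:qp}.
\end{proof}

When $n\ge m^{3/2}$, an iteration thus costs as much as one standard gradient evaluation, up to logarithmic factors.

\subsection{Kernel Multinomial Regression}
Let $K$ be a kernel matrix with $K_{ii}\le1$. Let $G\in\Real^{m\times n}$ be a sketching matrix such that $M=GKG^\top\succ0$. The fully parameterized model of \citet{heng2025qmme} takes $A=KG^\top$ and $r_j(x)=\frac\lambda2\|x\|_M^2$; our $\lambda\ge0$ is theirs divided by $n$. Here $\|x_j\|_M$ is the RKHS norm of the score function of class $j$.

The matrix $K^{1/2}G^\top M^{-1}GK^{1/2}$ is a projection, so $AM^{-1}A^\top\preceq K$. Hence $a_i^\top M^{-1}a_i\le1$, and we may take $M_i=M$ for all $i$. Define the mean absolute residual of class $j$ by
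\[
e_j(P)=\frac1n\sum_i|P_{ij}-Y_{ij}| .
\]
The solution of \eqref{eq:sub} is then the radial projection of
\begin{equation}\label{eq:closed}
\frac{4e_j(P^t)\,x_j^0-M^{-1}v_j}{4e_j(P^t)+\lambda(W_{t+1}-W_0)}
\end{equation}
onto the ball $\|x\|_M\le B$. One Cholesky decomposition of $M$ serves all classes, iterations and values of $\lambda$. An iteration costs $O(nmq)$ operations, as it does for QMME.

\begin{theorem}\label{thm:kernel}
Consider the kernel model under the constraint $\max_j\|x_j\|_M\le B$, with the steps \eqref{eq:closed}. Let $\pi_j$ be the observed frequency of class $j$.\\
(i) The bound \eqref{eq:count} holds.\\
(ii) If $\lambda>0$ and $\bar e\ge\max_je_j(P^*)$, then each run of $\lceil\max\{360B,\,48\sqrt{\bar e/\lambda}\}\rceil$ iterations at least halves $F-F^*$.\\
(iii) If $\lambda>0$ and the unconstrained minimizer is feasible, then $e_j(P^*)\le(1+B)\pi_j+3/q$ for every $j$.
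\end{theorem}
\begin{proof}
Part (i) is Theorem~\ref{thm:multi}. For (ii), let $\Delta=F(X^0)-F^*$. Strong convexity and \eqref{eq:separate} give
\[
\|X^0-X^*\|_{P^*}^2\le2\bar e\sum_j\|x_j^0-x_j^*\|_M^2\le4\bar e\Delta/\lambda .
\]
If $\Delta>0$, Corollary~\ref{cor:restart} applies. If $\Delta=0$, it applies with every positive bound in place of $\Delta$.

For (iii), stationarity reads $\frac1n\sum_i(P^*_{ij}-Y_{ij})a_i+\lambda Mx_j^*=0$. Summing over $j$ gives $\sum_jx_j^*=0$. By Jensen's inequality every softmax denominator is then at least $q$, so $a_i^\top x_j^*\ge\log(qP^*_{ij})$. Let $\pi_j^*=\frac1n\sum_iP^*_{ij}$. The convexity of $u\log u$ and the inner product of the stationarity condition with $x_j^*$ yield
\[
\pi_j^*\log(q\pi_j^*)\le\frac1n\sum_iP^*_{ij}\,a_i^\top x_j^*\le\frac1n\sum_iY_{ij}\,a_i^\top x_j^*\le B\pi_j .
\]
Hence $\pi_j^*\le\max\{3/q,\,B\pi_j\}$. Finally, $e_j(P^*)\le\pi_j+\pi_j^*$.
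\end{proof}

For balanced classes, under the hypothesis of (iii), halving the error takes $O(B+\sqrt{B/(q\lambda)})$ iterations. The corresponding guarantee for acceleration with B\"ohning's bound is $O(1+\sqrt{1/\lambda})$.

\section{Lower Bounds}\label{sec:lower}
\subsection{Fixed Majorants}
The labels enter \eqref{eq:loss} linearly, so the set of valid majorants does not depend on them. The next result shows that no choice made from the design alone removes the factor $\sqrt q$. We use the full parameterization and let $H$ act on matrices through vectorization.

\begin{theorem}\label{thm:qmmelower}
Let $q$ be even. Take any design with an intercept, meaning that $a_i^\top c=1$ for some $c$ and all $i$, and repeat each row $2q$ times. Let $H\succ0$ satisfy $\nabla^2f\preceq H$ everywhere. There are labels for which $f$ has a minimizer with logits bounded by $1$, and for which the following holds. Started at rest from zero, with any coefficients $\beta_k\in[0,1]$, iteration \eqref{eq:qmme} has error greater than $1/16$ after any number of steps not exceeding $\sqrt q/6$.
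\end{theorem}
\begin{proof}
Let $\mathbf e_j$ be the standard basis of $\Real^q$. For $\xi\in\{\pm1\}^{q/2}$, put
\[
\pi=\frac1q1+\frac1{2q}\sum_{l=1}^{q/2}\xi_l(\mathbf e_{2l-1}-\mathbf e_{2l}).
\]
Among the copies of each row, assign label $j$ exactly $2q\pi_j\in\{1,3\}$ times. The loss is minimized by $x_j=c\log(q\pi_j)$, whose logits are bounded by $\log2$. The initial error is
\[
\Delta=\tfrac34\log\tfrac32+\tfrac14\log\tfrac12\in(0.13,\,0.131).
\]

Let $\bar a$ be the mean row and let $U_l=\bar a(\mathbf e_{2l-1}-\mathbf e_{2l})^\top$. Evaluate the Hessian at $s\,c(\mathbf e_{2l-1}+\mathbf e_{2l})^\top$ and let $s\to\infty$. The two selected classes then have limiting probability $1/2$ each. For every matrix $Z$ we obtain
\[
\|Z\|_H^2\ge\frac1{4n}\sum_i\big(a_i^\top(z_{2l-1}-z_{2l})\big)^2\ge\frac14\,\mathrm{tr}(U_l^\top Z)^2 .
\]
Hence $\|U_l\|_{H^{-1}}^2\le4$. Set $U=\frac1{2q}\sum_l\xi_lU_l$. The average of $\|U\|_{H^{-1}}^2$ over $\xi$ is at most $1/(2q)$, so we can fix $\xi$ with $\|U\|_{H^{-1}}^2\le1/(2q)$. Since $\nabla f(0)=-U$, convexity gives
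\begin{equation}\label{eq:far}
f(0)-f(X)\le\mathrm{tr}(U^\top X)\le\|X\|_H/\sqrt{2q}.
\end{equation}

We now use the potential function of \citet{heng2025qmme}. Majorization and convexity imply
\[
f(X^{k+1})+\tfrac12\|X^{k+1}-X^k\|_H^2\le f(X^k)+\tfrac12\|Y^k-X^k\|_H^2\le f(X^k)+\tfrac12\|X^k-X^{k-1}\|_H^2 .
\]
Every step therefore has $H$-norm at most $\sqrt{2\Delta}$. By \eqref{eq:far}, $k$ steps reduce the loss by at most $k\sqrt{\Delta/q}$. For $k\le\sqrt q/6$, the remaining error is at least $\Delta-\sqrt\Delta/6>1/16$.
\end{proof}

On the same instances, Theorem~\ref{thm:multi} with $M_i=a_ia_i^\top$ and $B=1$ reaches this accuracy in a constant number of iterations, once any redundant features are dropped.

\subsection{Class-Local Methods}
We now allow sample weights and choice sets, as in Remark~\ref{rem:choice}. Call a class \emph{active} once a method has formed a nonzero coefficient vector for it. A method is \emph{class-local} if it starts with no active class, and class $j$ can become active in an iteration only when one of the following holds:
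\begin{itemize}
\item $\nabla_jf(0)\ne0$;
\item $j$ shares a choice set with a class that was active before that iteration.
\end{itemize}
The computation within a class is unrestricted. This covers momentum methods with class-wise step sizes, block-diagonal Newton steps, and simultaneous exact minimization over each class. By \eqref{eq:sub}, it also covers Algorithm~\ref{alg:main} with exact steps on the instance below, which adapts the chain construction of \citet{nesterov2004}.

\begin{theorem}\label{thm:local}
Let $B\ge1$ and $\theta\in(0,1]$, and let $k\ge B/2$ be an integer. There is an unpenalized weighted problem with choice sets that has $F^*\le\theta$ and a minimizer with logits bounded by $B$, on which every class-local method has error at least $\theta B^2/(80k^2)$ after $k$ iterations.
\end{theorem}
\begin{proof}
Take $m=1$, $a_i=1$ and $q=4k+1$. Put $d=B/(2k)$ and $\gamma=1/(1+e^{-d})$. For each $j\le4k$, include two samples with choice set $\{j,j+1\}$. One has label $j+1$ and weight $\theta\gamma/(4k)$. The other has label $j$ and weight $\theta(1-\gamma)/(4k)$. Give any remaining weight to a sample with a single available class, whose loss is zero. Then
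\[
f(x)=\frac\theta{4k}\sum_{j=1}^{4k}\ell(x_{j+1}-x_j),\qquad\ell(u)=\log(1+e^u)-\gamma u .
\]
The function $\ell$ is minimized at $d$. Hence $x_j^*=(j-2k-1)d$ is a minimizer with $|x_j^*|\le B$, and $F^*\le\theta\log2$.

Only classes $1$ and $q$ have a nonzero partial derivative at the origin. After $k$ iterations, classes $k+1,\dots,3k+1$ are still inactive, so at least $2k$ of the differences $x_{j+1}-x_j$ vanish. By Pinsker's inequality, the error is at least
\[
\frac\theta2\big[\ell(0)-\ell(d)\big]\ge\theta\Big(\gamma-\frac12\Big)^2=\frac\theta4\tanh^2\frac B{4k}\ge\frac{\theta B^2}{80k^2}.
\]
The last step uses $\tanh u\ge0.92\,u$ on $[0,1/2]$.
\end{proof}

\section{Conclusion}
A fixed quadratic majorant makes each iteration of multinomial regression linear in the number of classes, but it can force order $\sqrt q$ iterations. Weighting the curvature by the residuals and correcting the logits removes this factor while keeping the accelerated rate. For kernel models with bounded RKHS norms, a single recycled decomposition still suffices.

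The results have three main limitations. The bound uses the largest logit or class norm, and we do not know whether an average would suffice. For arbitrary designs, the class-wise quadratics change from one iteration to the next and are not recycled. Finally, the matching lower bound requires choice sets and class-local methods. The optimal dependence on $\epsilon$ for unrestricted algorithms with running time linear in $q$ remains open.

\appendix
\section{Additional Proofs}\label{app:qp}
\subsection{Solving the Class Subproblem}
We use two published randomized algorithms. For a matrix $Z\in\Real^{N\times m}$, each succeeds with high probability.
\begin{itemize}
\item[(a)] A matrix $C$ with $\widetilde O(m)$ rows and $Z^\top Z\preceq C^\top C\preceq2Z^\top Z$ can be found in time $\widetilde O(Nm+m^\omega)$, where $\omega<2.5$ is the matrix multiplication exponent \citep{cohen2015}.
\item[(b)] The function $d\mapsto\|Zd+c\|_1$ can be minimized to additive error $\zeta$ in time $\widetilde O(Nm+m^{2.5})$, with logarithmic dependence on $1/\zeta$ and on the largest entries of $Z$ and $c$ \citep{brand2021}.
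\end{itemize}

\begin{lemma}\label{lem:qp}
Let $A^\top A=nI$, and let $S=\frac1nA^\top\mathrm{diag}(\sigma)A$ with $\sigma\in[0,2]^n$. Let $B\ge1$ and $\delta\in(0,1]$. A feasible $\delta$-minimizer of $\phi(x)=v^\top x+x^\top Sx$ over $\|Ax\|_\infty\le B$ can be found with high probability in time $\widetilde O(nm+m^{2.5})$. Here $\widetilde O$ hides polylogarithmic factors in $n$, $B$, $1+\|v\|$ and $1/\delta$.
\end{lemma}
\begin{proof}
Note that $\|x\|\le\|Ax\|_\infty$ and $S\preceq2I$. On the feasible set, $\|\nabla\phi\|\le L:=\|v\|+4B$. Use (a) to find $C$ with $m'\ge1$ rows such that $S\preceq C^\top C\preceq2S$, and set $\xi^2=\delta/(9m')$.

Let $\psi$ interpolate $u^2$ linearly between the nodes $0,\pm\xi,\pm2\xi,\pm4\xi,\dots$, up to the first pair beyond $8B$, and extend it linearly. Then $\psi$ is even, convex and nonnegative, and
\[
u^2\le\psi(u)\le\tfrac98u^2+\tfrac14\xi^2\qquad\text{for }|u|\le8B .
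\]
At a feasible point $x$, define
\[
\Sigma(d)=\big|\nabla\phi(x)^\top d+2LB\big|-2LB+\sum_{l=1}^{m'}\psi\big((Cd)_l\big)+3L\sum_{i=1}^n\big(|a_i^\top(x+d)|-B\big)_+ .
\]
An even convex piecewise linear function is a constant plus a nonnegative combination of absolute values centered at its breakpoints. Up to a constant, $\Sigma$ is therefore an $\ell_1$ regression objective with $\widetilde O(n)$ rows and polynomially bounded entries. Use (b) to find a $\xi^2$-minimizer $d$.

Let $s=(\|A(x+d)\|_\infty-B)_+$, so that $\|d\|\le2B+s$. Since $\Sigma(0)=0$,
\[
1\ge\Sigma(d)\ge-L(2B+s)+3Ls .
\]
Thus $s\le2B$, $\|d\|\le4B$ and $\|Cd\|\le8B$. It follows that $\Sigma(d)\ge\phi(x+d)-\phi(x)+3Ls$.

The point $x^+=\frac B{B+s}(x+d)$ is feasible. This rescaling does not increase the quadratic part of $\phi$, and it increases the linear part by at most $s\|v\|$. Hence $\phi(x^+)\le\phi(x)+\Sigma(d)$.

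Let $x^\star$ be a constrained minimizer and put $d'=\frac49(x^\star-x)$. Then $x+d'$ is feasible and $\|d'\|\le2B$, so
\[
\Sigma(d')\le\nabla\phi(x)^\top d'+\tfrac94d'^\top Sd'+\tfrac14m'\xi^2=\tfrac49\big[\phi(x^\star)-\phi(x)\big]+\tfrac14m'\xi^2 .
\]
Combining these bounds with $\Sigma(d)\le\Sigma(d')+\xi^2$ gives
\[
\phi(x^+)-\phi(x^\star)\le\tfrac59\big[\phi(x)-\phi(x^\star)\big]+\tfrac29\delta .
\]
The error at $x=0$ is at most $B\|v\|$. After $O(\log(2+B\|v\|/\delta))$ steps it is at most $\delta$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:time}}
\begin{proof}
One QR decomposition, at cost $O(nm^2)$, reduces the problem to the case $A^\top A=nI$ without changing the attainable logits. After its square is expanded, \eqref{eq:sub} has the form in Lemma~\ref{lem:qp}, with $\sigma_i=2|P^t_{ij}-Y_{ij}|$ and $\|v\|\le W_{t+1}+4B$.

In stage $l$, solve each class subproblem to accuracy $\epsilon/(qT_l)$. This ensures $\delta_t\le\Delta_l/T_l$. The routine always returns a feasible point. Repeating it logarithmically many times and keeping the best output therefore makes all calls succeed together with high probability. The rest of an iteration costs $O(nmq)$ operations. Multiplying by \eqref{eq:count} proves the claim.
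\end{proof}

\end{document}
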